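\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\Gen}{\mathrm{Gen}}

\title{Excess and Weak Ability Dimensions in Long Tests:\\
Singular Fluctuation, Consistency of WAIC,\\ and a Sharp Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criteria for choosing the number of abilities in an item response model are applied at a singular point of the larger model, where their behavior depends on all the item parameters. We show that this dependence disappears, to leading order, in long tests. We treat the multidimensional two-parameter logistic model with normal abilities integrated out. We assume bounded item parameters, discriminations bounded away from zero, and a true loading matrix whose $j$ squared singular values are of the order of the number $M$ of items. The dimensions are fixed, and the number $n$ of examinees tends to infinity before $M$ does. For large $M$, each excess dimension adds exactly $(M-j)/4$ to the learning coefficient. It adds $3M/4+o(M)$ to the singular fluctuation and $2M+o_p(M)$ to the likelihood ratio statistic. WAIC and Bayesian leave-one-out cross-validation select $j$ with probability tending to one. We then add a weak ability, at Kullback--Leibler divergence $K$ from the $j$-dimensional model. If no item dominates its loadings, the likelihood ratio test detects it whenever $\liminf nK/M>1/4$. This constant is sharp: for an explicit family of loadings with random signs, every test of vanishing size has vanishing power below $1/4$. For the same family, WAIC and cross-validation switch to the larger model at $1/2$, exactly where it begins to predict better.
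\end{abstract}

\section{Introduction}
In item response theory (IRT), the answers of an examinee to $M$ items are explained by a small number of unobserved abilities. In the multidimensional two-parameter logistic (2PL) model, the ability vector $\theta$ is standard normal in $\R^i$, the responses $X_\ell\in\{0,1\}$ are independent given $\theta$, and
\[
P(X_\ell=1\mid\theta)=\sigma(a_\ell^\top\theta-b_\ell),\qquad \sigma(u)=\frac1{1+e^{-u}}.
\]
The dimension $i$ must be chosen from the responses of $n$ examinees. This is done with likelihood ratio tests, AIC, BIC, WAIC, or cross-validation.

The classical justification of these procedures requires a nonsingular Fisher information matrix, which is unavailable once $i$ exceeds the true dimension $j$. Suzuki \cite{S1} determined the kernel of this matrix. He proposed studying the higher-order behavior along the kernel, in order to obtain likelihood ratio limits and learning coefficients and to apply them to dimension selection. Two practical questions lie behind this proposal. Which criteria reject a dimension that is absent? How strong must a dimension be before it can be found?

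For a fixed test, the answers depend on every item parameter. This paper shows that for long tests they are governed by a few absolute constants.

\subsection{Previous Research on Singularity and Dimension Selection}
Chen, Moustaki, and Zhang \cite{CMZ} expressed the limit of the likelihood ratio statistic for a fixed test through a tangent cone. Fujimoto and Falk \cite{FF} compared WAIC and cross-validation in multidimensional IRT by simulation. Leave-one-out cross-validation is inconsistent in regression models of fixed size \cite{Shao}, while AIC can become consistent in regular models as the dimension of the response grows \cite{FSY}.

In Watanabe's theory \cite{W09,W10}, Bayesian inference at a singularity is described by two invariants, the learning coefficient $\lambda$ and the singular fluctuation $\nu$. Learning coefficients are known for Gaussian factor analysis at generic covariance matrices, under a bound on the number of factors \cite{Drton}, and have been derived for a 2PL model whose abilities are fixed parameters \cite{SIK}. For the marginal multidimensional 2PL model, Suzuki \cite{S2} obtained an upper bound. Much less is known about $\nu$. It equals $\lambda$ in regular and quasi-regular models \cite{YW}, and we know of no evaluation of it for an over-specified IRT model.

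Our results are closest in form to those for Gaussian matrix models. Random matrices were used to study maximum likelihood at a singularity in \cite{Fuk} and AIC for principal components in \cite{Nad}. The eigenvalue transition for a spike is due to \cite{BBP}, and matching impossibility results are in \cite{OMH,PWBM}. Unequal noise variances with a known prior are treated in \cite{GKKZ}. The Gibbs measure of a quadratic Gaussian Hamiltonian goes back to \cite{KTJ}, and spiked versions with a mismatched prior are studied in \cite{PM}. We borrow the second moment argument of \cite{PWBM} and the use of matrix scaling to equalize noise from \cite{LZK}. These works do not cover the marginal 2PL model. Its efficient scores are correlated, and the information is reduced along directions that depend on the item parameters.

\subsection{Contributions}
We obtain three results. They hold under condition \eqref{A} below, on bounded parameter spaces with continuous positive priors, and with $n\to\infty$ before $M\to\infty$. Write $r=i-j\ge0$ and $d_j=Mj+M-j(j-1)/2$.

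First, for all sufficiently large $M$, the learning coefficient is
\[
\lambda_i=\frac{d_j}2+\frac{(M-j)r}4
\]
with multiplicity one. No genericity of the item parameters is assumed.

Second, the singular fluctuation is
\[
\nu_i=\frac{d_j}2+\frac{3Mr}4+o(M),
\]
and WAIC and leave-one-out cross-validation select the true dimension with probability tending to one.

Third, we find the strength at which one additional ability becomes visible. Let $k$ be $n/M$ times the Kullback--Leibler divergence from the true distribution to the $j$-dimensional model. If no single item dominates the additional loadings, the likelihood ratio test with critical value $(2+o(1))M$ detects the ability whenever $\liminf k>1/4$. For the \emph{balanced} loadings of Section 2, we obtain the following picture, which shows that $1/4$ cannot be lowered.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $k<1/4$ & $1/4<k<1/2$ & $k>1/2$\\
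\hline
Consistent detection & impossible & possible & possible\\
Dimension preferred by WAIC and cross-validation & $j$ & $j$ & $j+1$\\
Dimension giving the better Bayesian prediction & $j$ & $j$ & $j+1$\\
\hline
\end{tabular}
\end{center}

Section 2 gives the definitions. Section 3 computes the learning coefficient and reduces the other questions to a Gaussian problem. Section 4 treats WAIC and the singular fluctuation, Section 5 treats detection, and Section 6 lists what remains open.

\section{Preliminaries}
We first fix the model, the criteria, and the order of limits, and then recall what is known about the singularity.

\subsection{Long Tests and Selection Criteria}
Fix integers $1\le j<i_{\max}$ and a constant $L\ge1$. For $1\le i\le i_{\max}$ and $A\in\R^{M\times i}$ with rows $A_\ell^\top$, set
\[
p_i(x\mid A,b)=\E_\theta\prod_{\ell=1}^M\sigma\{(2x_\ell-1)(A_\ell^\top\theta-b_\ell)\},\qquad x\in\{0,1\}^M,\quad\theta\sim N(0,I_i).
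\]
The parameter space $\mathcal W_i$ consists of the $w=(A,b)$ with $\|A_\ell\|\le2L$ and $|b_\ell|\le2L$ for all $\ell$. It carries a prior with a continuous positive density. Let $q=p_j(\cdot\mid B,b_*)$, where $B$ has rows $a_\ell^\top$. We consider any sequence of tests, indexed by $M$, such that
\begin{equation}\tag{A}\label{A}
L^{-1}\le\|a_\ell\|\le L,\qquad|b_{\ell*}|\le L,\qquad B^\top B\succeq L^{-1}MI_j .
\end{equation}
Thus every item discriminates, and every true ability direction is measured by a positive fraction of the items.

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\op$ the operator norm. For a projection $\Pi$ we write $\Pi^\perp=I-\Pi$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $M$ unless they carry the subscript $M$.

Let $X^{(1)},\dots,X^{(n)}$ be independent response vectors. Let $\E_w$ denote the posterior mean in dimension $i$, and put $\hat p_i=\E_wp_i(\cdot\mid w)$. The generalization error $\Gen_i$ is the Kullback--Leibler divergence from the true distribution to $\hat p_i$. Define
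\[
V_i=\sum_t\Var_w\log p_i(X^{(t)}\mid w),\qquad\WAIC_i=-\sum_t\log\hat p_i(X^{(t)})+V_i,
\]
\[
\LOO_i=\sum_t\log\E_w\bigl[1/p_i(X^{(t)}\mid w)\bigr].
\]
The last quantity is the Bayesian leave-one-out loss. Let $\LR_i$ be twice the difference between the maximized log likelihoods in dimensions $i$ and $j$. AIC prefers $j+1$ to $j$ when $\LR_{j+1}>2(M-j)$.

Let $K(w)$ be the divergence from $q$ to $p_i(\cdot\mid w)$. The learning coefficient $\lambda_i$ and its multiplicity $m_i$ are characterized by the prior mass of $\{K\le t\}$ being of order $t^{\lambda_i}(\log1/t)^{m_i-1}$ as $t\to0$. The singular fluctuation $\nu_i$ is half the mean of the limit law of $V_i$ under $q$ as $n\to\infty$. We write $T\rightsquigarrow t$ if $\lim_{M}\limsup_{n}P(|T-t|>\epsilon)=0$ for every $\epsilon>0$. Limits of probabilities are taken in the same order.

We shall need item weights. Put $\sigma_\ell=\sigma(a_\ell^\top\theta-b_{\ell*})$ and $\sigma'_\ell=\sigma_\ell(1-\sigma_\ell)$, where $\theta\sim N(0,I_j)$. By Sinkhorn's theorem \cite{Sink}, there are unique $\omega_\ell>0$ with $\omega_\ell\sum_m\omega_m\E[\sigma_\ell'\sigma_m']=M$ for every $\ell$. The numbers $\E[\sigma'_\ell\sigma'_m]$ are bounded above and away from zero. The equation therefore shows that the same is true of $\omega_\ell$, and that $\omega_\ell$ is a uniformly Lipschitz function of $(a_\ell,b_{\ell*})$. Set
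\[
\Omega=\diag(\omega_\ell),\quad w_\ell=\omega_\ell\sigma'_\ell,\quad\Delta=\diag(w_\ell),\quad\bar w=M^{-1}\tr\Delta,\quad\beta_{\ell m}=\E[w_\ell w_m].
\]
Here $w_\ell$, $\Delta$, and $\bar w$ are functions of $\theta$. The matrix $\beta/M$ is positive semidefinite and doubly stochastic. Hence
\begin{equation}\label{sink}
\E[\bar w\Delta]=I_M,\qquad\E\bar w^2=1,\qquad\mathbf 1\mathbf 1^\top\preceq\beta\preceq MI_M,\qquad\tr\beta=O(M).
\end{equation}

A \emph{weak dimension} is specified by $\gamma\in\R^M$. The data are then drawn from $q^{(n)}=p_{j+1}(\cdot\mid[B,n^{-1/4}\gamma],b_*)$, and the \emph{strength} of the dimension is
\[
k=\lim_{n\to\infty}\frac nM\min_{w\in\mathcal W_j}\mathrm{KL}\bigl(q^{(n)}\,\|\,p_j(\cdot\mid w)\bigr).
\]
We call $\gamma$ \emph{diffuse} if $\max_\ell|\gamma_\ell|$, divided by the distance from $\gamma$ to the column space of $B$, tends to zero. We call $\gamma$ \emph{balanced with parameter} $\tau>0$ if
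\[
\gamma_\ell=\pm(\tau\omega_\ell)^{1/2}M^{-1/4}
\]
with independent fair signs. Probabilities then include the randomness of the signs. Balanced loadings are diffuse in probability, and we shall see that their strength tends to $\tau^2/4$.

\subsection{The Results of Suzuki and the Remaining Questions}
In \cite{S1}, the kernel of the Fisher information matrix is split into three parts: rotations, the directions $[0,C]$ with $B^\top C=0$, and a residual space of dimension $\kappa_*$. The residual space consists of the changes $(D,c)$ of $(B,b_*)$ that have zero score and satisfy $B^\top D=D^\top B$. In \cite{S2}, this splitting is used to prove
\[
\lambda_i\le\frac{d_j}2+\frac{(M-j)r}4-\frac{\kappa_*}4 .
\]
Three things do not follow from the kernel. First, equality in this bound requires control of the quadratic term in $C$ and of parameters far from $(B,b_*)$. Second, $\lambda_i$ gives the mean of a WAIC difference but not the probability that the difference is positive, and it does not determine $\nu_i$. Third, a weak dimension lies along the kernel, so first-order theory says nothing about detecting it.

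\section{The Information in a Long Test and the Learning Coefficient}
Let $i\ge j$. The polar decomposition of $B^\top A$ provides an orthogonal matrix $Q$ such that
\begin{equation}\label{coord}
AQ=[B+D,\,C],\qquad B^\top C=0,\qquad B^\top(B+D)\text{ is symmetric and positive semidefinite}.
\end{equation}
Write $b=b_*+c$, and let $d_\ell^\top$ and $C_\ell^\top$ be the rows of $D$ and $C$. From now on $M\ge M_0$, where $M_0$ is a sufficiently large constant depending on $j,i_{\max},L$.

\begin{lemma}\label{stab}
Under \eqref{A}, every $(A,b)\in\mathcal W_i$ satisfies
\[
\sum_x|p_i(x\mid A,b)-q_x|\gtrsim\max_\ell\bigl(\|d_\ell\|+|c_\ell|+\|C_\ell\|^2\bigr).
\]
\end{lemma}
Proof: See Appendix A.

\medskip
Put $e_\ell=X_\ell-\sigma_\ell$. For a symmetric $M\times M$ matrix $H$, define
\[
U_H=\sum_{\ell<m}H_{\ell m}e_\ell e_m+\frac12\sum_\ell H_{\ell\ell}(1-2\sigma_\ell)e_\ell,\qquad t_H=\E[U_H\mid X],
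\]
and let $t_{D,c}=\E[(D\theta-c)^\top e\mid X]$. Expectations refer to the joint law of $(X,\theta)$ at $(B,b_*)$. The function $p_i$ is smooth and even in $C$, and $e_\ell^2-\sigma_\ell'=(1-2\sigma_\ell)e_\ell$. Taylor's formula therefore gives
\begin{equation}\label{taylor}
p_i/q=1+t_{D,c}+t_{CC^\top}+O_M(\rho^2),\qquad\rho=\|D\|+\|c\|+\|C\|^2 .
\end{equation}

\begin{theorem}[Learning coefficient]\label{thm1}
Assume \eqref{A}, $M\ge M_0$, and $j\le i\le i_{\max}$. Then $\kappa_*=0$, $m_i=1$, and
\[
\lambda_i=\frac{d_j}2+\frac{(M-j)(i-j)}4 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{stab} and \eqref{taylor}, $t_{D,c}\ne0$ whenever $(D,c)\ne0$ and $B^\top D$ is symmetric. Thus $\kappa_*=0$. For fixed $M$, $K$ is comparable to $\sum_x(p_i(x)-q_x)^2$ on $\mathcal W_i$, and hence to $\rho^2$.

For small $\rho$, write $B^\top A=SU$ with $S$ positive definite and $UU^\top=I_j$. This factorization is a diffeomorphism. Complete $U$ to $Q^\top$ uniformly at random. Then $S$ determines the part of $D$ in the column space of $B$, and for fixed $Q$ the rest of $(D,C)$ is an isometric image of the rest of $A$. So the prior induces a density of $(D,c,C)$ that is continuous and positive near zero. There are $d_j$ free coordinates in $(D,c)$ and $(M-j)r$ in $C$. The mass of $\{\rho^2\le t\}$ is therefore of order $t^{d_j/2+(M-j)r/4}$.
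\end{proof}

We next let $n\to\infty$ with $M$ fixed, for $r\ge1$. Let $\mathcal T$ be the space of all $t_{D,c}$. Let $s(H)$ be the component of $t_{\Omega^{1/2}H\Omega^{1/2}}$ orthogonal to $\mathcal T$, and set
\[
N(H,H')=\E[s(H)s(H')],\qquad N(H)=N(H,H).
\]
Let $\Pi_0$ be the projection onto the column space of $\tilde B=\Omega^{-1/2}B$. Gaussian integration by parts gives $t_{BD^\top+DB^\top}=t_{D,0}$, as in \cite[Proposition 1]{S1}. Hence $s(H)$ depends only on $\Pi_0^\perp H\Pi_0^\perp$.

Let $\xi\sim N(0,I_M)$ be independent of $(X,\theta)$. Let $\zeta$ be the centered Gaussian process, indexed by square integrable functions of $(X,\theta,\xi)$, with covariance $\E[ff']$. Define
\[
H_0=M^{-1/2}\Omega^{-1/2}\gamma\gamma^\top\Omega^{-1/2},\qquad Y(H)=M^{-1/2}\zeta(s(H)),\qquad Z(H)=Y(H)+N(H,H_0),
\]
\[
\mathcal H(C)=Z(CC^\top)-\tfrac12N(CC^\top)-\tfrac12\|\Pi_0C\|^2,\qquad\mathsf P(dC)=\mathcal Z^{-1}e^{M\mathcal H(C)}dC\quad\text{on }\R^{M\times r},
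\]
where $\mathcal Z$ is the normalizing constant. Brackets $\langle\cdot\rangle$ denote averages under $\mathsf P$. We put $\bar H=\langle CC^\top\rangle$ and $\langle N\rangle=\langle N(CC^\top)\rangle$. Under $\mathsf P$, the component $\Pi_0C$ is independent of $\Pi_0^\perp C$ and affects neither $Z$ nor $N$. Integrating the divergence of $e^{M\mathcal H}\Pi_0^\perp C$ gives
\begin{equation}\label{virial}
\langle N\rangle-Z(\bar H)=\frac{(M-j)r}{2M}.
\end{equation}

\begin{prop}\label{limit}
Fix $M\ge M_0$ and $\gamma$, possibly zero. Then $k=N(H_0)/2$, and as $n\to\infty$ the following hold in distribution:
\begin{align*}
\LR_i&\to M\sup_C\{2Z(CC^\top)-N(CC^\top)\},& V_i&\to d_j+M\{\langle N\rangle-N(\bar H)\},\\
\WAIC_i-\WAIC_j&\to\tfrac12(M-j)r-\tfrac12MN(\bar H),& n(\Gen_i-\Gen_j)&\to M\{\tfrac12N(\bar H)-N(\bar H,H_0)\}.
\end{align*}
The difference $\LOO_i-\LOO_j$ has the same limit as the WAIC difference.
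\end{prop}
\begin{proof}
By \eqref{taylor}, $\sqrt n(q^{(n)}/q-1)\to t_{\gamma\gamma^\top}$. Together with Lemma \ref{stab}, this gives the formula for $k$. It also shows that $n^{-1/2}\sum_tf(X^{(t)})\to\tilde\zeta(f):=\zeta(f)+\E[ft_{\gamma\gamma^\top}]$ for $f$ with mean zero under $q$. Let $n_x$ be the count of pattern $x$. By Skorokhod's representation, we may assume that $n^{-1/2}(n_x-nq_x)$ converges almost surely.

The log likelihood ratio against $q$ is
\[
\sum_x(n_x-nq_x)\log\frac{p_i(x\mid w)}{q_x}-nK(w)\le O_M(\sqrt n\rho)-c_Mn\rho^2,\qquad c_M>0.
\]
Rescale $(D,c)$ by $n^{-1/2}$ and $C$ by $n^{-1/4}$. The left side converges locally uniformly to $\tilde\zeta(f)-\E f^2/2$, where $f=t_{D,c}+t_{CC^\top}$. The displayed bound gives convergence of the maxima. By dominated convergence, it also shows that the posterior law of $\sqrt n(p_i/q-1)$ converges, with all moments, to the law of $f$ under the weight $\exp\{\tilde\zeta(f)-\E f^2/2\}$.

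Let $\bar f$ be the mean of $f$ under this weight and $v$ the mean of $\E(f-\bar f)^2$. Expanding the logarithms to second order gives $V_i\to v$ and $n\Gen_i\to\E(\bar f-t_{\gamma\gamma^\top})^2/2$. After adding $\sum_t\log q(X^{(t)})$, both $\WAIC_i$ and $\LOO_i$ tend to $-\tilde\zeta(\bar f)+\E\bar f^2/2+v$.

For fixed $C$, the component of $f$ in $\mathcal T$ is a translate of $t_{D,c}$. Under the weight it is therefore independent of $C$ and normal with identity covariance, and its law is the same in dimensions $i$ and $j$. It contributes $d_j$ to $v$ and cancels from all differences. After the substitution $C\mapsto M^{1/4}\Omega^{1/2}C$, the other component has the law of $\sqrt M\,s(CC^\top)$ under $\mathsf P$. The stated limits follow, using \eqref{virial} for WAIC.
\end{proof}

It remains to describe $N$ for large $M$. With $\varepsilon=\Omega^{1/2}e$, define
\[
\Lambda=\Delta-\Delta\tilde B(\tilde B^\top\Delta\tilde B)^{-1}\tilde B^\top\Delta,\qquad S(H)=\sum_{\ell<m}H_{\ell m}\varepsilon_\ell\varepsilon_m+\frac1{\sqrt2}\sum_\ell H_{\ell\ell}w_\ell\xi_\ell .
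\]
Then $0\preceq\Lambda\preceq\Delta$, the difference $\Delta-\Lambda$ has rank $j$, and $\E[S(H)S(H')\mid\theta]=\frac12\tr(\Delta H\Delta H')$. The next lemma says that, apart from diagonal terms, not observing $\theta$ replaces $\Delta$ by $\Lambda$.

\begin{lemma}\label{info}
Under \eqref{A}, $N(H)\lesssim\|H\|^2$, and $N(CC^\top)\gtrsim\|\Pi_0^\perp C\|^4$ for $C\in\R^{M\times r}$. Moreover, $N(H,H')$ and $\E[s(H)S(H')]$ both equal
\[
\tfrac12\E\tr(\Lambda H\Lambda H')+O\bigl(\{\|\diag H\|+M^{-1/2}\|H\|\}\,\|H'\|\bigr).
\]
\end{lemma}
Proof: See Appendix B.

\section{Singular Fluctuation and Selection by WAIC}
From here on $M\to\infty$. Statements about random quantities hold with probability tending to one, and their limits are limits in probability.

\subsection{Comparison with a Wigner Matrix}
\begin{lemma}\label{net}
Let $Y'$ be a centered Gaussian linear functional on symmetric matrices with $\Var Y'(H)\lesssim\|H\|^2/M$. Let $\mathcal C\subset\R^{M\times r}$ be a bounded deterministic set on which $\Var Y'(CC^\top)\le\eta^2/M$, where $\eta\le1/2$. With probability at least $1-2e^{-M}$, the matrix representing $Y'$ has operator norm $O(1)$, and $|Y'(CC^\top)|\lesssim\eta\sqrt{\log(1/\eta)}$ on $\mathcal C$.
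\end{lemma}
\begin{proof}
A union bound over a $1/4$-net of the unit sphere gives the first claim. A union bound over an $\eta$-net of $\mathcal C$ with $(O(1)/\eta)^{Mr}$ points gives the second claim on the net, and the first claim extends it to $\mathcal C$.
\end{proof}

Define the symmetric matrix $G_0$ by $\frac12\tr(G_0H)=M^{-1/2}\zeta(S(H))$. Its upper triangular entries are independent Gaussians with variances $(1+\delta_{\ell m})\beta_{\ell m}/M$. Call a bounded deterministic family of matrices $C$ \emph{dispersed} if $\|\diag CC^\top\|+\E\|(\Delta-\Lambda)C\|\to0$ uniformly on it. A random matrix is called dispersed if it lies in such a family with probability tending to one. On a dispersed family, Lemma \ref{info} gives $\E\{s(CC^\top)-S(CC^\top)\}^2\to0$. By Lemmas \ref{info} and \ref{net}, uniformly on the family and for bounded $C'$,
\begin{equation}\label{disp}
Y(CC^\top)=\tfrac12\tr(C^\top G_0C)+o(1),\qquad N(CC^\top,C'C'^\top)=\tfrac12\E\|C^\top\Delta C'\|^2+o(1).
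\end{equation}

\emph{Splitting off a dispersed part.} Put $h=1/\log M$. Group the items into cells according to the cube of side $h$ that contains $(a_\ell,b_{\ell*})$. Given a bounded $C$, make each item with $\|C_\ell\|>h$ a cell of its own. Let $\Pi$ be the projection onto the vectors that are constant on each cell. Both the rank of $\Pi$ and the logarithm of the number of possible $\Pi$ are at most a power of $\log M$. Within a cell, $w_\ell$ and the rows of $\tilde B$ vary by $O(h)(1+\|\theta\|)$. Also $\tilde B^\top\Delta\tilde B\gtrsim Me^{-L\|\theta\|}I_j$. Consequently,
\begin{equation}\label{block}
\|\Lambda-\Pi\Lambda\Pi-\Pi^\perp\Delta\Pi^\perp\|_\op+\|\Pi\Delta\Pi^\perp\|_\op+\|\Pi_0\Pi^\perp\|_\op\le he^{O(1+\|\theta\|)} .
\end{equation}
Write
\[
F=\Pi C,\qquad W=C-F,\qquad H_1=FW^\top+WF^\top .
\]
The rows of $W$ have norm at most $2h$. Hence the matrices $W$ form a dispersed family, and $\|\diag H_1\|=O(h)$. Lemma \ref{info} and \eqref{block} give
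\begin{gather}
N(CC^\top)=N(FF^\top)+N(H_1)+N(WW^\top)+O(h),\label{split}\\
N(H_1)=\E\tr(F^\top\Lambda F\,W^\top\Delta W)+O(h),\label{nh1}\\
|\E[s(H_1)S(H')]|\lesssim h\|H'\|\quad\text{whenever }\Pi H'=0.\label{cross}
\end{gather}

\emph{The resolvent.} Fix $\mu\in(0,1)$, and put $z=\mu+1/\mu>2$ and $R=(z-G_0)^{-1}$. Up to a diagonal matrix of operator norm $o(1)$, $G_0$ is a generalized Wigner matrix: its variances are of order $1/M$ and have row sums one. We use the following facts about such matrices \cite[Theorem 2.15 and (2.33)]{BEKYY}. The operator norm tends to $2$, the spectrum follows the semicircle law, and $x^\top Ry-\mu x^\top y\to0$ uniformly over any polynomial number of deterministic unit vectors $x,y$. Since $R_{\ell\ell}$ is convex in $z$, it follows that, uniformly in $\ell$,
\begin{equation}\label{res}
R_{\ell\ell}\to\mu,\qquad(R^2)_{\ell\ell}\to\frac{\mu^2}{1-\mu^2},\qquad\frac1M\log\det(z-G_0)\to\frac{\mu^2}2-\log\mu .
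\end{equation}
Let $u_1,\dots,u_r$ be independent uniform vectors in $\{\pm M^{-1/2}\}^M$, independent of $\zeta$, and put
\[
C_\mu=\mu^{-1}(1-\mu^2)^{1/2}R\,[u_1,\dots,u_r].
\]
For a matrix $A'$ independent of these vectors, $u_a^\top A'u_b=\delta_{ab}\tr A'/M+O(M^{-1/2}\|A'\|_\op)$ in mean square. Given $G_0$, the entries of $C_\mu$ have fourth moments $O(M^{-2})$. Therefore $C_\mu$ is dispersed, and \eqref{res} gives
\begin{equation}\label{trial}
\E\|C_\mu^\top\Delta C_\mu-\bar wI_r\|^2\to0,\qquad C_\mu^\top C_\mu\to I_r,\qquad C_\mu^\top G_0C_\mu\to2\mu I_r .
\end{equation}
In such expressions $\E$ integrates over $\theta$ only. We write $\mathbf E$ for the expectation over $\zeta$ and the signs.

\subsection{The Posterior Distribution}
For balanced loadings, $H_0=\tau uu^\top$ with $u$ uniform in $\{\pm M^{-1/2}\}^M$. The vector $u$ is dispersed and $u^\top\Delta u=\bar w$. Thus \eqref{disp} and \eqref{sink} give $k=N(H_0)/2\to\tau^2/4$.

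\begin{prop}\label{post}
Suppose either that $\gamma=0$, in which case put $\tau=0$, or that $r=1$ and $\gamma$ is balanced with parameter $\tau$. Let $\mu_*=1/\max(1,\tau)$ and $z_*=\mu_*+1/\mu_*$. Then, in $L^1$,
\[
\langle N\rangle\to\frac{rz_*^2}2,\qquad N(\bar H)\to\frac r{2\mu_*^2},\qquad N(\bar H,H_0)\to\frac{(\tau^2-1)_+}2 .
\]
\end{prop}
\begin{proof}
Put $\Gamma=\E[\Delta H_0\Delta]$ and $G=G_0+\Gamma$. By \eqref{sink}, $H_0\preceq\Gamma\preceq\tau I$ and $\tr\Gamma=O(1)$. By \eqref{disp}, $N(CC^\top,H_0)=\frac12\tr(C^\top\Gamma C)+o(1)$ for bounded $C$. Hoeffding's inequality and a union bound show that $\|\Pi u\|\to0$ uniformly in $\Pi$. Hence $\|\Gamma\Pi\|_\op\to0$ uniformly, by \eqref{block}.

Fix $\mu<\mu_*$. In an eigenbasis of $\Gamma$, the resolvent estimate gives $\|\Gamma^{1/2}R\Gamma^{1/2}-\mu\Gamma\|\to0$. Since $\tau\mu<1$, the eigenvalues of $z-G$ are positive and bounded away from zero, and $\log\det(z-G)=\log\det(z-G_0)+O(1)$. Let $\mathsf Q_\mu$ be the law of a matrix with $r$ independent $N(0,(z-G)^{-1}/M)$ columns, and set
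\[
\phi(\mu)=\frac12+\frac1{4\mu^2}+\frac12\log\mu,\qquad\Phi_\mu=Mr\Bigl\{\phi(\mu)+\frac12\log\frac{2\pi}M\Bigr\}.
\]
By \eqref{sink}, every $C$ satisfies
\begin{equation}\label{square}
\tfrac12\tr(C^\top GC)-\tfrac14\E\|C^\top\Delta C\|^2=\frac{rz^2}4-\tfrac12\tr\{C^\top(z-G)C\}-\tfrac14\E\|C^\top\Delta C-z\bar wI_r\|^2 .
\end{equation}
By \eqref{res}, the exponential of $M$ times the first two terms on the right has integral $e^{\Phi_\mu+o(M)}$.

\emph{Step 1: a lower bound for $\mathcal Z$.} Take $C=\mu^{-1/2}C_\mu+\Xi$, where $\Xi$ has independent $N(0,R/M)$ columns, and where $u_1=u$ if $\tau>0$. As in \eqref{trial}, $C$ is dispersed, $\Pi_0C\to0$, and $\E\|C^\top\Delta C-z\bar wI_r\|^2\to0$. Since $\Gamma\succeq H_0$,
\[
\tr\{C^\top(z-G)C\}\le r+r\epsilon_\mu+o(1),\qquad\epsilon_\mu:=(1-\mu^2)(1-\tau\mu)/\mu^2 .
\]
Thus \eqref{disp} and \eqref{square} give $\mathcal H(C)\ge rz^2/4-r/2-r\epsilon_\mu/2-o(1)$ on a set of $\Xi$ of probability at least $1/2$. We may also require $\tr(\Xi^\top R^{-1}\Xi)\to r$ on this set. Its volume is then at least $(2\pi e/M)^{Mr/2}(\det R)^{r/2}e^{-o(M)}$. Therefore
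\begin{equation}\label{lower}
\log\mathcal Z\ge\Phi_\mu-Mr\epsilon_\mu/2-o(M),
\end{equation}
and $\epsilon_\mu\to0$ as $\mu\uparrow\mu_*$.

Lemmas \ref{info} and \ref{net} give $\mathcal H(C)\le O(1)-\|C\|^2/2$. By \eqref{lower}, the region $\|C\|>\rho_0$ contributes $o(1)$ to $\langle1+\|C\|^4\rangle$ when the constant $\rho_0$ is large. We discard this region.

\emph{Step 2: the posterior is dispersed.} Fix $\eta\in(0,1)$ and one projection $\Pi$. Consider the $C$ that give rise to this $\Pi$ and have $\|F\|>\eta$. Write $Y=Y^{\parallel}+Y^{\perp}$, where $Y^\parallel$ is the conditional expectation given $\Pi^\perp G_0\Pi^\perp$. By \eqref{cross} and $\E S(H')^2\gtrsim\|H'\|^2$, we have $\Var Y^\parallel(H_1)=O(h^2/M)$. Since $H_1$ is a linear function of $CC^\top$, Lemma \ref{net} gives $Y^\parallel(H_1)=o(1)$ uniformly. Also $Y(FF^\top)=o(1)$ uniformly, because $\Pi$ has small rank. Both statements hold simultaneously for all $\Pi$, by Gaussian tail bounds. Finally, $N(FF^\top)+\|\Pi_0C\|^2\ge2c_1\eta^4-o(1)$ for a constant $c_1>0$, by Lemma \ref{info} and \eqref{block}. Now \eqref{disp}, \eqref{split}, and \eqref{square} yield
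\[
\mathcal H(C)\le-c_1\eta^4+\bigl\{Y^\perp(H_1)-\tfrac12N(H_1)\bigr\}+\frac{rz^2}4-\tfrac12\tr\{W^\top(z-G)W\}+o(1).
\]
The last quadratic form is determined by $\Pi^\perp G_0\Pi^\perp$ and $u$. Given these, $\exp[M\{Y^\perp(H_1)-N(H_1)/2\}]$ has mean at most one. We integrate over $C$, apply Markov's inequality with the factor $e^{\sqrt M}$, and sum over $\Pi$. Integrating over the bounded matrix $F$, and compressing $z-G$ to the range of $\Pi^\perp$, change the result by a factor $e^{o(M)}$. We obtain
\[
\int_{\|F\|>\eta}e^{M\mathcal H}\,dC\le e^{\Phi_\mu-c_1\eta^4M+o(M)} .
\]
Taking $\mu$ close to $\mu_*$ in \eqref{lower} gives $\mathsf P(\|F\|>\eta)\to0$. The same then holds for some $\eta_M\to0$, and the set $\mathcal C=\{\|C\|\le\rho_0,\ \|F\|\le\eta_M\}$ is dispersed.

By \eqref{disp}, \eqref{square}, and \eqref{lower}, for every $\mu<\mu_*$ we have, on $\mathcal C$,
\begin{equation}\label{dom}
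\frac{d\mathsf P}{d\mathsf Q_\mu}(C)\le\exp\Bigl[M\Bigl\{\frac{r\epsilon_\mu}2-\frac14\E\|C^\top\Delta C-z\bar wI_r\|^2+o(1)\Bigr\}\Bigr].
\end{equation}
The same identities give $\log\mathcal Z\le\Phi_\mu+o(M)$. Letting $\mu\uparrow\mu_*$, we conclude that
\begin{equation}\label{free}
\frac{\log\mathcal Z}M-\frac r2\log\frac{2\pi}M\to r\phi(\mu_*),\qquad\bigl\langle\E\|C^\top\Delta C-z_*\bar wI_r\|^2\bigr\rangle\to0 .
\end{equation}
In particular $\langle N\rangle\to rz_*^2/2$.

\emph{Step 3: an upper bound for $N(\bar H)$.} We may compute $\bar H$ on $\mathcal C$. By \eqref{disp}, $N(\bar H)=\frac12\E\|\Sigma_\theta\|^2+o(1)$, where $\Sigma_\theta=\Delta^{1/2}\bar H\Delta^{1/2}$. Fix $\theta$, an integer $p$, a small $t>0$, and a unit vector $x\in\R^r$. Let $P$ be the projection onto $p$ leading eigenvectors of $\Sigma_\theta$. It depends on $\zeta$ and $u$, but not on $C$. Consider the symmetric convex set
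\[
\mathcal A=\{C:\ \|P^\perp\Delta^{1/2}Cx\|^2\le(\mu_*-2t)\bar w\}.
\]
Let $R'$ be the resolvent of $G_0$ corresponding to $\mu_*-t$. For $\mu\in(\mu_*-t,\mu_*)$ we have $(z-G)^{-1}\succeq R'$. By Anderson's inequality \cite{And}, $\mathsf Q_\mu(\mathcal A)$ is at most the probability of $\mathcal A$ when $Cx\sim N(0,R'/M)$. In that case the quadratic form has mean $(\mu_*-t)\bar w+o(1)$ by \eqref{res}. Hence $\mathsf Q_\mu(\mathcal A)\le e^{-c_2M}$, where $c_2>0$ does not depend on $\mu$. Taking $\mu$ close to $\mu_*$ in \eqref{dom} gives $\mathsf P(\mathcal A)\to0$.

Apply this to a finite net of vectors $x$, and use \eqref{free} and $z_*-\mu_*=1/\mu_*$. In probability jointly over $\theta$, $\zeta$, $u$, and $C\sim\mathsf P$, we get
\[
\|P\Delta^{1/2}C\|_\op^2\le\bar w/\mu_*+O(t).
\]
So the largest eigenvalue of $\Sigma_\theta$ is at most $\bar w/\mu_*+O(t)$, and the sum of the $p$ largest is at most $r$ times this bound. The other eigenvalues contribute $O(1/p)$ to $\|\Sigma_\theta\|^2$, because $\tr\Sigma_\theta$ is bounded. Integrating over $\theta$ and letting $t\to0$ and $p\to\infty$ gives
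\begin{equation}\label{upper}
N(\bar H)\le\frac r{2\mu_*^2}+o(1).
\end{equation}

\emph{Step 4: the mean of $N(\bar H)$.} By \eqref{virial} and Lemma \ref{info}, $\langle N\rangle\lesssim1+\Theta^2$, where $\Theta$ is the operator norm of the matrix representing $Z$. The moments of $\Theta$ are bounded, by Lemma \ref{net} and Gaussian concentration. Since $N(\bar H)\le\langle N\rangle$, the three quantities in the proposition are uniformly integrable.

Suppose $\tau>0$. For fixed $\zeta$ and $u$, $\log\mathcal Z$ is convex in $\tau$, and $\tau\,\partial_\tau\log\mathcal Z=MN(\bar H,H_0)$. The limit in \eqref{free} is differentiable in $\tau$, with $\tau\,\partial_\tau\phi(\mu_*)=(\tau^2-1)_+/2$. This proves the third limit, which is trivial for $\tau=0$.

As in Watanabe's equations of state \cite{W09}, Gaussian integration by parts gives $\mathbf E\,Y(\bar H)=\mathbf E\{\langle N\rangle-N(\bar H)\}$. Together with \eqref{virial}, this yields
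\[
\mathbf E\,N(\bar H)=\frac{(M-j)r}{2M}+\mathbf E\,N(\bar H,H_0)\to\frac r{2\mu_*^2}.
\]
The limit of the mean agrees with the upper bound \eqref{upper}. By uniform integrability, $N(\bar H)$ converges to it in $L^1$.
\end{proof}

\begin{theorem}[Singular fluctuation and WAIC]\label{thm2}
Assume \eqref{A}, and let $n\to\infty$ and then $M\to\infty$.
\begin{enumerate}
\item[(a)] Suppose the data come from $q$. For $j<i\le i_{\max}$,
\[
\boxed{\nu_i=\frac{d_j}2+\frac34M(i-j)+o(M)},\qquad\frac{\WAIC_i-\WAIC_j}M\rightsquigarrow\frac{i-j}4 .
\]
The probability that WAIC selects $j$ from $\{1,\dots,i_{\max}\}$ tends to one.
\item[(b)] Suppose there is a balanced weak dimension with limiting strength $k=\tau^2/4$. Then
\[
\frac{\WAIC_{j+1}-\WAIC_j}M\rightsquigarrow\min\Bigl\{\frac14,\frac12-k\Bigr\},\qquad\frac{n(\Gen_{j+1}-\Gen_j)}M\rightsquigarrow\min\Bigl\{\frac14,\frac12-k\Bigr\}.
\]
\end{enumerate}
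Both statements remain true with $\LOO$ in place of $\WAIC$.
\end{theorem}
\begin{proof}
The limits follow by inserting Proposition \ref{post} into Proposition \ref{limit}. In case (a), for instance, $\langle N\rangle\to2r$ and $N(\bar H)\to r/2$.

It remains to exclude $i<j$. Lemma \ref{stab}, applied after appending zero columns, shows that $q$ is not in the $i$-dimensional model. For a probability measure on $\mathcal W_i$, consider $\mathrm{KL}(q\|\hat p_i)+\sum_xq_x\Var_w\log p_i(x\mid w)$. This could vanish only if $p_i(\cdot\mid w)=q$ almost surely, so by compactness it has a positive minimum. Hence $\WAIC_i-\WAIC_j$ grows linearly in $n$. The same holds for $\LOO$, because $\log\E_w[1/p_i]\ge-\E_w\log p_i$ and $\min_{\mathcal W_i}K>0$.
\end{proof}

\section{Detection of a Weak Dimension}
Theorem \ref{thm2} shows that WAIC can miss a dimension of strength below $1/2$. We now show that the likelihood ratio test finds weaker dimensions, and that no test improves on its threshold.

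\begin{theorem}[Detection threshold]\label{thm3}
Assume \eqref{A}, and let $n\to\infty$ and then $M\to\infty$.
\begin{enumerate}
\item[(a)] If the data come from $q$, then $\LR_i/M\rightsquigarrow2(i-j)$ for $j<i\le i_{\max}$.
\item[(b)] Suppose there is a diffuse weak dimension with $\liminf_Mk>1/4$. Then for some $\epsilon>0$, $P\{\LR_{j+1}>(2+\epsilon)M\}\to1$.
\item[(c)] Every sequence of tests whose size under $q$ tends to zero has power tending to zero against a balanced weak dimension with limiting strength $k<1/4$. This holds even if $B$ and $b_*$ are known.
\end{enumerate}
\end{theorem}

Since (a) holds along every sequence satisfying \eqref{A}, it holds uniformly. There is therefore a sequence $\epsilon_M\to0$, depending only on $j$ and $L$, for which the test $\LR_{j+1}>(2+\epsilon_M)M$ has vanishing size. In case (b) its power tends to one, and AIC prefers $j+1$ to $j$. By contrast, a $\chi^2_{M-j}$ test at any fixed level rejects the true dimension with probability tending to one.

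\begin{proof}
(a) Take $C=\sqrt2\,C_\mu$. By \eqref{disp} and \eqref{trial}, $2Z(CC^\top)-N(CC^\top)\to(4\mu-2)r$. Letting $\mu\uparrow1$ gives the lower bound.

For the upper bound, optimizing the scale of $C$ shows that the supremum in Proposition \ref{limit} is that of $Y(CC^\top)_+^2/N(CC^\top)$ over $\{\|C\|=1,\ \Pi_0C=0\}$. On this set $N(CC^\top)\gtrsim1$. By Lemma \ref{net}, it suffices to prove
\begin{equation}\label{sf}
Y(CC^\top)\le\sqrt{2rN(CC^\top)}+o(1)
\end{equation}
uniformly on an $h$-net with at most $(3/h)^{Mr}$ points.

Divide the net into classes as follows. Within a class, $\Pi$ is fixed, $F$ is fixed up to $h$, and the Gram matrices of $W$ over the cells are fixed up to a total error $h$. The logarithm of the number of classes is at most a power of $\log M$. Choose a representative $F_0+W_0$ of a class, and put $Q_\theta=F_0^\top\Lambda F_0+W_0^\top\Delta W_0$. Define a Euclidean seminorm on $\R^{M\times r}$ by $|W|_Q^2=\E\tr(Q_\theta W^\top\Delta W)$.

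For $C,C'$ in the class, $\|\diag(CC^\top-C'C'^\top)\|=O(h)$. Lemma \ref{info}, \eqref{block}, and convexity of the squared norm give
\begin{align*}
N(CC^\top-C'C'^\top)&=\E\bigl\{\|Q_\theta\|^2-\|F_0^\top\Lambda F_0+W^\top\Delta W'\|^2\bigr\}+O(h)\\
&\le2\,\E\tr\{Q_\theta(W_0^\top\Delta W_0-W^\top\Delta W')\}+O(h)=|W-W'|_Q^2+O(h).
\end{align*}
Compare $\sqrt M\,Y(CC^\top)$ with a linear Gaussian process of variance $|W|_Q^2$, to which an independent $N(0,O(h))$ variable is added at each point. The Sudakov--Fernique inequality \cite[Section 7.2]{Ver} gives
\[
\mathbf E\max Y(CC^\top)\le\sqrt r\,\max|W|_Q+O\bigl(\sqrt{h\log(1/h)}\bigr),
\]
where the maxima are over the class. The value $|W|_Q^2$ is constant on the class up to $O(h)$. By \eqref{split} and \eqref{nh1},
\[
|W|_Q^2=N(H_1)+2N(WW^\top)+O(h)\le2N(CC^\top)+O(h).
\]
Gaussian concentration and a union bound over the classes now prove \eqref{sf}.

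(b) If $k\ge2$, the choice $CC^\top=H_0$ gives $2Z-N\ge3$. So assume $k\le2$, and put $\tau=2\sqrt k$, so that $\liminf\tau>1$. We first construct a direction in which the optimum of part (a) is unstable.

Let $\bar\Lambda=\E[\bar w\Lambda]$. Since $x^\top\Lambda x=\min_t\|\Delta^{1/2}(x-\tilde Bt)\|^2$, we have $\bar\Lambda\gtrsim\Pi_0^\perp$. We may replace $H_0$ by $\Pi_0^\perp H_0\Pi_0^\perp$, which is a multiple of $uu^\top$ for a bounded vector $u$ with $u^\top\bar\Lambda u=1$. Diffuseness gives $\max_\ell|u_\ell|\to0$. By Lemma \ref{info}, \eqref{sink}, and the Cauchy--Schwarz inequality, $2N(uu^\top)=\E(u^\top\Lambda u)^2+o(1)\ge1-o(1)$. Hence
\begin{equation}\label{signal}
2N(uu^\top,H_0)=\tau\sqrt{2N(uu^\top)}\ge\tau-o(1).
\end{equation}

Let $\Pi$ now project onto the span of the restrictions of $\mathbf 1$ and $u$ to the cells given by the cubes of side $h$. It commutes with diagonal matrices that are constant on cells, so \eqref{block} still holds. Let $G_\perp$ be the compression of $G_0$ to the range of $\Pi^\perp$. Define a Gaussian vector $g$ in this range by $g^\top x=Y(ux^\top+xu^\top)$. By Lemma \ref{info} and \eqref{block}, in operator norm,
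\[
M\operatorname{Cov}(g)=\Pi^\perp\E[(u^\top\Lambda u)\Delta]\Pi^\perp+o(1).
\]
As in \eqref{cross}, the regression of $g$ on $G_\perp$ has covariance $o(1/M)$. The residual $g'$ is independent of $G_\perp$, and $\|g-g'\|\to0$.

Put $x=(z-G_\perp)^{-1}g'$ and $y=u+x$. This resolvent differs from $R$ by a bounded matrix of rank $o(M)$. By \eqref{res} and $u^\top\bar\Lambda u=1$, both $g^\top x$ and $x^\top(z-G_0)x$ therefore tend to $\mu$. Given $G_\perp$, the vector $x$ is Gaussian with covariance $O(1/M)$, so it is dispersed. Also $Y(uu^\top)\to0$ and $\E(u^\top\Lambda x)^2\to0$. By \eqref{disp} and \eqref{signal},
\[
2Z(yy^\top)\ge\tau+2\mu+(z\|x\|^2-\mu)-o(1),\qquad y^\top\bar\Lambda y=1+\|x\|^2+o(1).
\]
Since $z>2$, it follows that $2Z(yy^\top)-2y^\top\bar\Lambda y\ge\tau+\mu-2-o(1)$. Fix $\mu$ so close to one that the right side exceeds a constant $c_3>0$.

Let $v=C_{\mu'}$, with $r=1$ and a new independent sign vector. Then $Z(vy^\top+yv^\top)\to0$ and $\E(v^\top\Lambda y)^2\to0$. By \eqref{trial}, $Z(vv^\top)\ge\mu'-o(1)$. For $C=\sqrt2\,v+\sqrt t\,y$, Lemma \ref{info} gives
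\[
N(CC^\top)=\tfrac12\E(2\bar w+t\,y^\top\Lambda y)^2+o(1)=2+2t\,y^\top\bar\Lambda y+O(t^2)+o(1).
\]
Therefore $2Z(CC^\top)-N(CC^\top)\ge4\mu'-2+c_3t-O(t^2)-o(1)$, where the constant in $O(t^2)$ does not depend on $\mu'$. Choose $t$ small, and then $\mu'$ close to one. Proposition \ref{limit} gives (b).

(c) Here $\tau<1$. Let $\mathcal L_n$ be the likelihood ratio against $q$, averaged over the signs. For fixed $M$, it converges in distribution under $q$ to the average $\mathcal L$ of $\exp\{\zeta(t_{\gamma\gamma^\top})-\E t_{\gamma\gamma^\top}^2/2\}$. Since $t_H=\E[U_H\mid X]$, the variable $\mathcal L$ is a conditional expectation of the same average with $U$ in place of $t$. By Jensen's inequality, $\mathbf E\mathcal L^2$ is at most the mean of $\exp\E[U_{\gamma\gamma^\top}U_{\gamma'\gamma'^\top}]$ over two independent balanced vectors $\gamma,\gamma'$.

Let $x\in\{\pm1\}^M$ be the entrywise product of their signs. Then
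\[
\E[U_{\gamma\gamma^\top}U_{\gamma'\gamma'^\top}]=\frac{\tau^2}{2M}x^\top\beta x+O(1).
\]
Write $\exp\{\tau^2x^\top\beta x/(2M)\}$ as the mean of $e^{g^\top x}$ with $g\sim N(0,\tau^2\beta/M)$, and average over $x$ using $\cosh a\le e^{a^2/2}$. This gives
\[
\mathbf E\mathcal L^2\lesssim\det(I-\tau^2\beta/M)^{-1/2}=O(1)
\]
by \eqref{sink}. Since $\mathcal L_n$ and $\mathcal L$ have mean one, $\mathcal L_n$ is uniformly integrable in $n$. For any $a>0$, a test of limiting size $\alpha_M$ thus has limiting power at most $a\alpha_M+\mathbf E\mathcal L^2/a$. Let $M\to\infty$ and then $a\to\infty$.
\end{proof}

\begin{example}[Identical items]
Let $j=1$, $a_\ell=1$, and $b_{\ell*}=0$ for all $\ell$, and put $\beta_0=\E[\sigma'(\theta)^2]$. Then $\omega_\ell=\beta_0^{-1/2}$. A second ability with loadings $\pm\alpha$ and random signs is balanced, with $\tau^2=nM\alpha^4\beta_0$. With this quantity held fixed in the limit, the ability can be detected consistently if $nM\alpha^4\beta_0>1$, and cannot if $nM\alpha^4\beta_0<1$. WAIC switches to two dimensions at $nM\alpha^4\beta_0=2$, so it needs twice as many examinees.
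\end{example}

\section{Conclusions and Future Work}
We studied the marginal multidimensional 2PL model for long tests satisfying \eqref{A}. For such tests, the kernel found in \cite{S1} consists only of rotations and excess dimensions, and the learning coefficient equals the upper bound of \cite{S2}. To leading order, an excess parameter contributes $1/4$ to the learning coefficient, $3/4$ to the singular fluctuation, and $2$ to the likelihood ratio statistic. The corresponding values for a regular parameter are $1/2$, $1/2$, and $1$.

These constants have direct consequences for dimension selection. WAIC and cross-validation are consistent. A diffuse weak dimension is found by the likelihood ratio test above strength $1/4$, and no test has a smaller threshold over this class. For balanced loadings of strength between $1/4$ and $1/2$, the dimension can be shown to exist, although including it makes Bayesian prediction worse.

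Several questions remain. We let $n$ tend to infinity first, and we give neither an explicit $M_0$ nor a rate at which $n$ must grow with $M$. The WAIC threshold $1/2$ is proved only for balanced loadings. Under $q$, the gain $2M$ per excess dimension equals the AIC penalty to leading order, so our results do not determine how often AIC overfits. Finally, \eqref{A} excludes abilities measured by only a few items, such as those responsible for $\kappa_*>0$ in \cite{S1}.

\appendix
\section*{Appendix A: Proof of Lemma \ref{stab}}
\begin{proof}
As in \cite{Doug}, we recover the ability from averages of many responses. Let $\delta$ be the maximum in the lemma, attained at an item $\ell_0$. If the lemma fails, there is a sequence with $M\to\infty$ along which $\delta>0$ and the total variation distance is $o(\delta)$. We replace $A$ by $AQ$ and pass to subsequences freely.

\emph{Step 1: $\delta\to0$.} Let the empirical law of $\eta_\ell=(a_\ell,b_{\ell*},A_\ell,b_\ell)$ converge to $\varrho$, with coordinates $(a,b,a',b')$. Let $\eta_{\ell_0}\to(a_0,b_0,a_0',b_0')$. For a continuous vector-valued function $g$, put
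\[
\bar X_g=M^{-1}\sum_{\ell\ne\ell_0}g(\eta_\ell)X_\ell .
\]
Under the two models, $\bar X_g$ converges in law to $\int g\,\sigma(a^\top\theta-b)\,d\varrho$ and to $\int g\,\sigma(a'^\top\theta'-b')\,d\varrho$, where $\theta'\sim N(0,I_i)$. Since $\delta$ is bounded, the total variation distance tends to zero, and these laws agree for all $g$. So the two response functions have the same law as random elements of $L^2(\varrho)$. Applying the logit, the same holds for the Gaussian elements $a^\top\theta-b$ and $a'^\top\theta'-b'$.

Comparing means and covariances gives $b'=b$ and $a'=U^\top a$ almost everywhere, with $UU^\top=I_j$. The matrix $\Sigma=\int aa^\top d\varrho$ is positive definite. By \eqref{coord}, $\Sigma U=[S,0]$ with $S$ positive semidefinite. This forces $S=\Sigma$ and $U=[I_j,0]$.

The map $\psi(\theta)=\int a\,\sigma(a^\top\theta-b)\,d\varrho$ has a positive definite Jacobian, so it is a diffeomorphism onto an open set. Write $a_0'=(a_{01}',a_{02}')\in\R^j\times\R^r$. Comparing the limit laws of $(X_{\ell_0},\bar X_a)$ gives
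\[
\sigma(a_0^\top\theta-b_0)=\E_{\xi\sim N(0,1)}\,\sigma(a_{01}'^\top\theta+\|a_{02}'\|\xi-b_0')\qquad\text{for all }\theta .
\]
Since $a_0\ne0$, we must have $a_{01}'=\alpha a_0$ with $\alpha>0$. The identity then equates a logistic distribution with a rescaled convolution of a logistic and a normal distribution. The logistic characteristic function $\pi t/\sinh\pi t$ decays only exponentially, so $a_{02}'=0$. Then $\alpha=1$ and $b_0'=b_0$. Hence $\delta\to0$.

\emph{Step 2: linearization.} Redefine $\eta_\ell=(a_\ell,b_{\ell*},d_\ell/\delta,c_\ell/\delta,C_\ell/\sqrt\delta)$. Let its empirical law converge to $\varrho$, with coordinates $(a,b,d,c,C)$. Let $\eta_{\ell_0}\to\eta_0=(a_0,b_0,d_0,c_0,C_0)$, so that
\begin{equation}\label{norm1}
\|d_0\|+|c_0|+\|C_0\|^2=1 .
\end{equation}
For $|t|\le1$ and $\xi\sim N(0,I_r)$, put $z_t(\eta)=a^\top\theta-b+tC^\top\xi+t^2(d^\top\theta-c)$. Fix $\iota\in\{0,1\}$ and a smooth function $\varphi$. Let $\Psi_M(t)$ be the mean of $X_{\ell_0}^\iota\varphi(\bar X_g)$ when the success probabilities are $\sigma(z_t(\eta_\ell))$. The two models correspond to $t=0$ and $t=\sqrt\delta$.

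Given $(\theta,\xi)$, this mean is a multilinear polynomial in the success probabilities. Its derivative in $p$ distinct variables other than the $\ell_0$th is an average of $p$-fold differences of $\varphi$, and so is $O(M^{-p})$. Hence the first four derivatives of $\Psi_M$ are bounded uniformly in $M$. Moreover, $\Psi_M$ is even and converges pointwise to
\[
\Psi(t)=\E\Bigl[\sigma(z_t(\eta_0))^\iota\,\varphi\Bigl(\int g\,\sigma(z_t)\,d\varrho\Bigr)\Bigr].
\]
Since $\Psi_M(\sqrt\delta)-\Psi_M(0)=o(\delta)$, we conclude that $\Psi''(0)=0$.

Take $g=(a,g_2)$ with $g_2$ scalar, and put
\[
\theta_t=\psi^{-1}\Bigl(\int a\,\sigma(z_t)\,d\varrho\Bigr),\qquad v_t=\int g_2\{\sigma(z_t)-\sigma(a^\top\theta_t-b)\}\,d\varrho .
\]
For $\chi$ smooth with compact support, $\varphi=\chi(\theta_t)v_t^p$ is an admissible choice, extended by zero where $\theta_t$ is undefined. We have $\theta_0=\theta$ and $v_0=0$. The first-order change of $v$ under a change $f\in L^2(\varrho)$ of $z_0$ is $\int g_2\,\sigma'(z_0)f^\perp d\varrho$. Here $f^\perp$ is the residual of $f$ after least squares projection, with weight $\sigma'(z_0)$, onto the linear functions of $a$. We apply $\Psi''(0)=0$, for all $g_2$ and $\chi$, four times.
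\begin{enumerate}
\item With $\iota=0$ and $p=2$, we get $(C^\top\xi)^\perp=0$. Thus $C$ is linear in $a$. Since $\int aC^\top d\varrho=0$, it vanishes almost everywhere.
\item With $\iota=0$ and $p=1$, we get $(d^\top\theta-c)^\perp=0$ for all $\theta$. Thus $d^\top\theta-c=a^\top(T\theta-y)$ for a matrix $T$ and a vector $y$, and $\theta_t=\theta+t^2(T\theta-y)$.
\item With $\iota=0$ and $p=0$, we get $\E[\nabla\chi^\top(T\theta-y)]=0$. Integration by parts gives $\theta^\top(T\theta-y)=\tr T$ for all $\theta$, so $y=0$ and $T^\top=-T$. By \eqref{coord}, $\Sigma T$ is symmetric. Thus $\Sigma T+T\Sigma=0$, so $T=0$ and $\theta_t=\theta$.
\item With $\iota=1$ and $p=0$, we get $2(d_0^\top\theta-c_0)+\{1-2\sigma(a_0^\top\theta-b_0)\}\|C_0\|^2=0$ for all $\theta$.
\end{enumerate}
Since $a_0\ne0$, the last identity forces $d_0$, $c_0$, and $C_0$ to vanish. This contradicts \eqref{norm1}.
\end{proof}

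\section*{Appendix B: Proof of Lemma \ref{info}}
\begin{proof}
The upper bound on $N$ follows from $\E U_H^2\lesssim\|H\|^2$. Put $J=\tilde B^\top\Delta\tilde B$ and $P=I-\tilde BJ^{-1}\tilde B^\top\Delta$. Then
\[
\Delta P=\Lambda,\qquad\tilde B^\top\Delta P=0,\qquad\Pi_0^\perp P=\Pi_0^\perp,\qquad J\gtrsim Me^{-L\|\theta\|}I_j .
\]
Bounds at a fixed $\theta$ are understood up to a factor $e^{O(1+\|\theta\|)}$, which is harmless under $\E$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

The Jacobian of $\varepsilon$ in $\theta$ is $-\Delta\tilde B$. The log density of $\theta$ given $X$ has gradient $\tilde B^\top\varepsilon-\theta$ and Hessian $-(I+J)$. For a vector field $v$ and a function $T$ of $(\theta,X)$, integration by parts and the Brascamp--Lieb inequality \cite{BL} therefore give
\begin{equation}\label{ibp}
\E[v^\top\tilde B^\top\varepsilon\mid X]=\E[\theta^\top v-\operatorname{div}v\mid X],\qquad\E\Var(T\mid X)\le\E[\nabla T^\top(I+J)^{-1}\nabla T].
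\end{equation}
Apply the first identity with $v$ affine in $\theta$. It shows that every element of $s(H)+\mathcal T$ has the form $\E[U\mid X]$, where
\[
U=g(\theta)+f^\top\varepsilon+\sum_{\ell<m}H_{\ell m}\varepsilon_\ell\varepsilon_m,\qquad f_\ell=(D\theta-c)_\ell+\tfrac12\omega_\ell^{1/2}H_{\ell\ell}(1-2\sigma_\ell).
\]
Here $g$ is a centered polynomial of degree at most two, $\Pi_0D=0$, and $\Pi_0c=0$. Put
\[
\rho^2=\|g\|_2^2+\|D\|^2+\|c\|^2+\|H\|^2,\qquad T=g+(Pf)^\top\varepsilon+T_2,\qquad T_2=\sum_{\ell<m}(PHP^\top)_{\ell m}\varepsilon_\ell\varepsilon_m .
\]
The three terms of $T$ are orthogonal, because the $\varepsilon_\ell$ are independent and centered given $\theta$. We claim that
\begin{equation}\label{key}
\|\E[U\mid X]-T\|_2\lesssim M^{-1/2}\rho .
\end{equation}

We have $f-Pf=\tilde Bv_0$ and $H-PHP^\top=\tilde BV+V^\top\tilde B^\top$, where
\[
v_0=J^{-1}\tilde B^\top\Delta f,\qquad V=\tfrac12J^{-1}\tilde B^\top\Delta H(I+P^\top).
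\]
Both $v_0$ and $V$, and their derivatives in $\theta$, have norm $O(M^{-1/2}\rho)$. The rows of $\tilde B$ are bounded, so
\begin{equation}\label{dg}
\|\diag(H-PHP^\top)\|=2\|\diag(\tilde BV)\|\lesssim M^{-1/2}\|H\| .
\end{equation}
With $v=v_0+V\varepsilon$, we have $U-T=v^\top\tilde B^\top\varepsilon-\sum_\ell(\tilde BV)_{\ell\ell}\varepsilon_\ell^2$. By \eqref{ibp}, this has the same conditional mean given $X$ as
\[
\theta^\top v-\operatorname{div}v_0-(\operatorname{div}V)\varepsilon-\sum_\ell(\tilde BV)_{\ell\ell}(\varepsilon_\ell^2-w_\ell).
\]
Each of these terms has $L^2$ norm $O(M^{-1/2}\rho)$.

Next consider $\nabla T$. Since $\tilde B^\top\Delta P=0$, the terms that come from differentiating $\varepsilon$ reduce to $\tilde B^\top\Delta\diag(PHP^\top)\varepsilon$. The other terms come from differentiating the coefficients. Hence $\E[\|\nabla T\|^2\mid\theta]=O(\rho^2)$, and \eqref{ibp} gives $\|T-\E[T\mid X]\|_2\lesssim M^{-1/2}\rho$. This proves \eqref{key}.

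Now let $H=CC^\top$ with $\Pi_0C=0$, allowing $C=0$. On $\{\|\theta\|\le1\}$ we have $w_\ell\gtrsim1$. Also $\|Pf\|\ge\|\Pi_0^\perp f\|$ and $\|PHP^\top\|\ge\|H\|$. The entries of $\Pi_0$ are $O(1/M)$ and $\sum_\ell|H_{\ell\ell}|\le\sqrt r\|H\|$, so $\|\Pi_0f\|\lesssim M^{-1/2}\|H\|$. The function $\sigma(a^\top\theta-b)$ is not affine on the unit ball when $a\neq0$. By compactness and \eqref{A},
\[
\E[f_\ell^2;\ \|\theta\|\le1]\gtrsim\|d_\ell\|^2+c_\ell^2+H_{\ell\ell}^2 .
\]
Up to errors $O(M^{-1/2}\rho^2)$, the second term of $T$ therefore controls $\|D\|^2+\|c\|^2+\|\diag H\|^2$. By \eqref{dg}, the third term controls $\|H\|^2-\|\diag H\|^2$ in the same sense. Thus $\|T\|_2\gtrsim\rho$ for large $M$, and \eqref{key} gives $\|\E[U\mid X]\|_2\gtrsim\rho$. In particular $N(CC^\top)\gtrsim\|C\|^4$.

The case $H=0$ shows that each $t\in\mathcal T$ lies within $O(M^{-1/2})\|t\|_2$ of a variable of the form $g+(Pf)^\top\varepsilon$. Such a variable is orthogonal to every $T_2$. For general $H$, put $\delta_H=\|\diag H\|+M^{-1/2}\|H\|$. By \eqref{key} with $g,D,c$ equal to zero, $t_{\Omega^{1/2}H\Omega^{1/2}}=T_2+O(\delta_H)$ in $L^2$. Its projection onto $\mathcal T$ is therefore $O(\delta_H)$. Using \eqref{dg}, we obtain in $L^2$
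\[
s(H)=T_2+O(\delta_H)=S(PHP^\top)+O(\delta_H).
\]
Since $\Delta P=\Lambda$, this gives the formula for $\E[s(H)S(H')]$.

Finally, $s(H)$ is a function of $X$ orthogonal to $\mathcal T$, so $N(H,H')=\E[s(H)U_{\Omega^{1/2}H'\Omega^{1/2}}]$. The variable $T_2$ has the same inner product with $U_{\Omega^{1/2}H'\Omega^{1/2}}$ as with $S(H')$. The formula for $N(H,H')$ follows.
\end{proof}

\end{document}
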